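# On the Sample Cost of Generative Efficiency: A Phase Transition in Lattice Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical theory credits a correct generative model with the smallest possible variance, the inverse Fisher information. We ask how many samples are needed before *any* estimator delivers that variance. We study zero-field Ising models on known subgraphs of $\mathbb Z^D$, $D\ge2$, with at most $p$ edges and couplings of absolute value at most $\beta$. In the worst case over this class, the answer changes at the critical inverse temperature $\beta_c$.

For $\beta<\beta_c$, $O(\log p)$ samples suffice to come within any fixed factor $1+\epsilon$ of the Cramér–Rao bound for every linear functional of the couplings. For $\beta>\beta_c$, the best estimator based on $n$ samples exceeds the bound by a worst-case factor of order at least $\min\{p/n,\sqrt p\}$, and the sample size needed to attain it is $p^{1+o(1)}$.

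The same threshold governs $\ell_\infty$ estimation by maximum likelihood. A small constant error costs $O(\log p)$ samples for $\beta<\beta_c$ and $\Theta(p)$ for $\beta>\beta_c$. No penalty that is monotone in the coefficient magnitudes avoids the linear cost, although logistic regression needs only $O(\log p)$ samples at every fixed temperature. The case $\beta=\beta_c$ remains open.

## 1 Introduction

A statistical model can be fitted generatively, through the joint law of all its variables, or discriminatively, through conditional laws. There are two standard arguments for the generative approach. The first is efficiency: in a correct model of fixed dimension, the joint likelihood has the smaller asymptotic variance (Efron [8]; Liang and Jordan [16]). The second is speed: Ng and Jordan [19] showed that naive Bayes approaches its limiting error after logarithmically many samples.

Prasad, Niculescu-Mizil and Ravikumar [20] traced this speed to a property of the loss, which they called *separability*. They proved that it yields $\ell_\infty$ bounds, and verified it for Gaussian and logistic models. Their results are sufficient conditions for particular estimators. They leave open which dependent models are separable, and whether a better estimator could recover the generative advantage when separability fails.

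We answer both questions for lattice Ising models away from the critical point. The table gives worst-case sample sizes for zero-field models on known subgraphs of $\mathbb Z^D$, with at most $p$ edges and couplings bounded by $\beta$. Its first row is known.

| Goal and method | $\beta<\beta_c$ | $\beta>\beta_c$ |
|---|---|---|
| Small constant $\ell_\infty$ error, nodewise logistic regression | $O(\log p)$ | $O(\log p)$ |
| Small constant $\ell_\infty$ error, likelihood with the best monotone penalty | $O(\log p)$ | $\Theta(p)$ |
| Cramér–Rao bound within $1+\epsilon$, **best possible estimator** | $O(\log p)$ | $p^{1+o(1)}$ |

The last row is our main result. Its lower bound is information-theoretic. Above $\beta_c$, two regions can each act as one large spin. Many undetectably weak edges between them then add up to an interaction that the Fisher information barely registers. Below $\beta_c$, no choice of subgraph or couplings produces such an effect.

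**Related work.** Conditional methods, which go back to Besag [3], learn bounded-degree Ising models from $O(\log p)$ samples at every fixed temperature [13, 25, 26]. These results concern rates and do not give the optimal variance. Koehler, Heckett and Risteski [14] relate the efficiency of such methods to isoperimetry, with maximum likelihood as the benchmark. We study when that benchmark can be reached.

For moment matching, Anshu et al. [1] give polynomial sample bounds at all temperatures. Haah, Kothari and Tang [11] give logarithmic bounds where a cluster expansion converges, and [27] treats spin chains at any temperature. These three papers cover quantum systems. Our Theorem 1 shares their emphasis on the inverse Hessian and reaches the exact classical threshold. Bento and Montanari [2] link the failure of particular algorithms to long-range correlation, and Risteski and Vuong [21] prove a computational transition for learning to sample.

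Unattainable information bounds are known in semiparametric models [22]. Here the target is a linear functional in a full exponential family with bounded, local interactions. We borrow the random-sign mixture used for quadratic functionals [4], the use of phases as spins from hardness reductions [24], and the incidental-parameter bias of Neyman and Scott [18].

## 2 Background and Setup

**Model.** Fix $D\ge2$ and $\beta>0$. Let $G=(V,E)$ be a known finite subgraph of $\mathbb Z^D$, not necessarily induced, with $|E|\le p$ and $p\ge2$. For $x\in\{\pm1\}^V$ and $e=uv$, write $x_e=x_ux_v$ and $\phi(x)=(x_e)_{e\in E}$. We observe $n$ independent samples from

$$P_\theta(x)=\exp\{\theta\cdot\phi(x)-A(\theta)\},\qquad \|\theta\|_\infty\le\beta .$$

Couplings may have either sign. Put $\mu(\theta)=\mathbb E_\theta\phi$ and $\Gamma_\theta=\operatorname{Cov}_\theta\phi$. With $\hat\mu$ the sample mean of $\phi$, the generative loss is $\mathcal L_n(\theta)=A(\theta)-\theta\cdot\hat\mu$. Its discriminative counterpart is the logistic regression of each spin on its neighbours.

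We write $d$ for $\ell_1$ distance, placing edges at their midpoints. Constants $c,C$ depend on $D$, $\beta$ and other parameters declared fixed, but never on $G,\theta,n,p$. We often use *finite energy*: every configuration of a bounded number of spins has probability at least $c$, even conditionally on the other spins.

**Lemma 1.** *There is $\sigma>0$ such that $\sigma I\preceq\Gamma_\theta\preceq pI$ whenever $\|\theta\|_\infty\le\beta+1$.*

**Results from statistical mechanics.** Let $\beta_c$ be the critical coupling of the homogeneous ferromagnet on $\mathbb Z^D$. We use the standard properties of the random-cluster measure with cluster weight 2: the Edwards–Sokal coupling, FKG, comparison of boundary conditions and edge weights, and planar duality, under which $\beta_c$ is self-dual [10]. We also use the following facts.

- **(F1) Griffiths' inequalities.** For nonnegative couplings, $\mathbb E x_ux_v$ is nondecreasing in every coupling, and $\mathbb E x_ux_w\ge\mathbb E x_ux_v\,\mathbb E x_vx_w$.
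- **(F2) Sharpness** [7, Theorem 1.2]. For $b<\beta_c$, the wired random-cluster measure with edge weight $1-e^{-2b}$ on a ball of radius $r$ connects the centre to the boundary with probability at most $Ce^{-cr}$.
- **(F3) Order in slabs** [5; 23, Theorem 1.1]. For $D\ge3$ and $b>\beta_c$ there are $L$ and $c>0$ such that, for every $N$, the model with coupling $b$ on $\{-L,\dots,L\}^{D-2}\times\{-N,\dots,N\}^2$ has $\mathbb E x_0x_u\ge c$ at every site $u$.

## 3 Separability up to the Critical Point

Separability bounds the remainder

$$R(\Delta;\theta)=\nabla\mathcal L_n(\theta+\Delta)-\nabla\mathcal L_n(\theta)-\Gamma_\theta\Delta$$

in the $\ell_\infty$ norm. For $\beta<\beta_c$ it holds with dimension-free constants.

**Theorem 1.** *Let $\beta<\beta_c$ and $\|\theta\|_\infty\le\beta$. Then*

$$|(\Gamma_\theta)_{ef}|+|(\Gamma_\theta^{-1})_{ef}|\le Ce^{-c\,d(e,f)},$$

*and $\|R(\Delta;\theta)\|_\infty\le C\|\Delta\|_\infty^2$ whenever $\|\Delta\|_\infty\le(\beta_c-\beta)/2$.*

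## 4 Attaining the Generative Variance

Define the worst-case inefficiency of the best estimator by

$$\mathcal E(n,p,\beta)=\sup_{G}\ \inf_{\hat\theta}\ \sup_{\|\theta\|_\infty\le\beta}\ \sup_{a\ne0}\ \frac{\mathbb E_\theta\,(a\cdot(\hat\theta-\theta))^2}{a^\top\Gamma_\theta^{-1}a/n}.$$

The denominator is the Cramér–Rao bound, and also the variance that fixed-dimensional theory assigns to maximum likelihood.

### 4.1 Local discriminative estimators

Our upper bounds start from estimates of conditional log-odds. For each edge $e$, take a vertex set $B_e$ that meets $e$ and lies within a fixed distance of it. Let $W_e$ consist of $B_e$ and its neighbours. Uniformly bounded weights $w_e:\{\pm1\}^{W_e}\to\mathbb R$ are *admissible* if

$$\sum_{z_{B_e}}w_e(z)=0\ \text{ for every }z_{W_e\setminus B_e},\qquad \sum_z w_e(z)z_f=1\{f=e\}\ \text{ for every edge $f$ meeting }B_e .$$

Let $N_e(z)$ count the samples with $x_{W_e}=z$, and put $H(N)=\sum_{k=1}^N1/k$. Define

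$$T_e=\sum_z w_e(z)H(N_e(z)),\qquad \psi_e(x)=\frac{w_e(x_{W_e})}{P_\theta(x_{W_e})}.$$

Replacing logarithms by harmonic numbers is a device from entropy estimation [9]. The *single-site estimator* takes $B_e$ to be one endpoint of $e$ and $w_e(z)=2^{-|W_e|}z_e$.

**Lemma 2.** *Fix any $\beta$ and $q\ge2$, and let $\bar\psi$ be the sample mean of $\psi$. For admissible weights and $n\ge C\log p$, we have $|\mathbb ET_e-\theta_e|\le Ce^{-cn}$ and*

$$\|a\cdot(T-\theta-\bar\psi)\|_{L^q}\le \frac{C\|a\|_2}{n},\qquad \|a\cdot(T-\theta)\|_{L^q}\le \frac{C\|a\|_2}{\sqrt n}.$$

Below $\beta_c$, blocks of constant size extract almost all the Fisher information.

**Theorem 2.** *Fix $\beta<\beta_c$ and $\epsilon>0$. If $n\ge C\log p$, then $\mathcal E(n,p,\beta)\le1+\epsilon$.*

### 4.2 A lower bound for all estimators

Above $\beta_c$, two ordered regions can have an interface proportional to their volume, even in the plane.

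**Lemma 3.** *Fix $b>\beta_c$. There is $m>0$ such that, for every $K$, the lattice contains vertex-disjoint subgraphs $S,S'$ with at most $CK$ edges, and $K$ disjoint unit squares, with the following properties.*

1. *Square $j$ has corners $u_j,z_j,v_j,z_j'$ in cyclic order, where $u_j\in S$, $v_j\in S'$ and $z_j,z'_j\notin S\cup S'$.*
2. *Put $y_j=x_{u_j}x_{v_j}$. Under independent Ising models on $S$ and $S'$ with all couplings at least $b$, we have $g_{ij}:=\mathbb E y_iy_j\ge m$ for all $i,j$.*

**Theorem 3.** *Fix $\beta>\beta_c$, and let $p\ge C$ and $n\ge1$. There are a graph $G$, a vector $a\in[0,1]^E$ and a finite set $\Theta_0\subset[-\beta,\beta]^E$ such that*

$$\max_{\theta\in\Theta_0}a^\top\Gamma_\theta^{-1}a\le C\Big(1+\frac{\sqrt p}{n}\Big),\qquad \inf_{\hat\theta}\max_{\theta\in\Theta_0}\mathbb E_\theta(a\cdot(\hat\theta-\theta))^2\ge\frac{cp}{n^2}.$$

*Consequently $\mathcal E(n,p,\beta)\ge c\min\{p/n,\sqrt p\}$.*

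The functional is a weighted total of couplings across the interface. By Lemma 2, the single-site estimator has risk $O(p/n)$ for it. When $n\ge C\log p$ is polylogarithmic in $p$, this discriminative estimator is therefore minimax on $\Theta_0$ up to a polylogarithmic factor, although it is polynomially far from the Cramér–Rao bound.

Theorem 3 shows that efficiency requires $n\ge cp$. The exponent is sharp.

**Theorem 4.** *Fix any $\beta,\epsilon,\eta>0$. If $n\ge Cp^{1+\eta}$, then $\mathcal E(n,p,\beta)\le1+\epsilon$.*

We make no claim about the running time of this estimator.

### 4.3 Differential parameters

In the two-class problem of [20], we observe $n$ samples from each of $P_{\theta_0}$ and $P_{\theta_1}$, and the target is $\theta_1-\theta_0$.

**Corollary 1.** *The bounds on $\mathcal E$ in Theorems 2–4 also hold for this target, with the supremum taken over both parameters and with benchmark $a^\top(\Gamma_{\theta_0}^{-1}+\Gamma_{\theta_1}^{-1})a/n$.*

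## 5 $\ell_\infty$ Rates for Generative and Discriminative Estimators

We now turn to the usual estimators, and write $\theta^*$ for the true parameter. Parts (a) and (c) below are standard.

**Proposition 1.**

*(a) For any fixed $\beta$ and $0<\tau\le1$, nodewise logistic regression has $\ell_\infty$ error at most $\tau$ with probability at least $1-Cpe^{-cn\tau^2}$.*

*(b) If $\beta<\beta_c$, $n\ge C\log p$ and $0\le\lambda\le c$, the minimizer of $\mathcal L_n+\lambda\|\cdot\|_1$ has $\ell_\infty$ error at most $C(\sqrt{\log p/n}+\lambda)$ with probability at least $1-1/p$.*

*(c) For any fixed $\beta$ and $n\ge Cp$, maximum likelihood has $\ell_\infty$ error at most $C\sqrt{p/n}$ with probability at least $0.9$.*

Call $\theta$ a *shrinkage point* if

$$\theta_e\,\partial_e\mathcal L_n(\theta)\le0\quad\text{for every }e. \tag{1}$$

Suppose a penalty is nondecreasing in each $|\theta_e|$. Every local minimizer of the penalized loss satisfies (1), since otherwise moving one coordinate toward zero would lower the objective. This covers maximum likelihood, the lasso, ridge, SCAD, group penalties, best subsets and norm constraints. The penalty may depend on the edge, on the data and even on $\theta^*$.

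**Theorem 5.** *Fix $\beta>\beta_c$, and let $n\ge C$ and $p\ge C\sqrt n$. There are $G$ and $\theta^*$ with $\|\theta^*\|_\infty\le\beta$ such that, with probability at least $0.9$, every shrinkage point satisfies*

$$\|\theta-\theta^*\|_\infty\ge c\min\{1,p/n\}.$$

Thus, for $\beta>\beta_c$, the worst-case comparison of Ng and Jordan is reversed in a correctly specified model. The discriminative fit needs logarithmically many samples and the generative fit needs linearly many. In particular, Theorem 1 cannot extend beyond $\beta_c$.

## 6 Discussion

Our lower bounds are worst-case statements. The hard models are inhomogeneous, depend on $n$ and contain weak couplings. We do not claim that the homogeneous low-temperature ferromagnet is hard. The critical case, the gap between $p$ and $p^{1+\eta}$, and the efficiency threshold on general bounded-degree graphs are not settled here.

## A Proof of Lemma 1

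*Proof.* Let $u$ be an endpoint of $e$, and let $W$ consist of $u$ and its neighbours. Define

$$k_{e,u}(x)=2^{-|W|}x_e/P_\theta(x_W).$$

This function is bounded by finite energy, and

$$\mathbb E[k_{e,u}\mid x_{V\setminus u}]=0,\qquad \mathbb E[k_{e,u}x_f]=1\{f=e\}. \tag{2}$$

The first identity follows by summing over $x_u$. It implies the second when $u\notin f$. When $u\in f$, sum over $x_W$.

Choose one endpoint for each edge. Functions with disjoint sets $W$ are uncorrelated, so $\operatorname{Var}(\sum_e a_ek_{e,u})\le C\|a\|_2^2$. Therefore

$$\|a\|_2^2=\operatorname{Cov}\Big(a\cdot\phi,\sum_ea_ek_{e,u}\Big)\le C\|a\|_2\,(a^\top\Gamma_\theta a)^{1/2}.$$

The upper bound follows from $\operatorname{tr}\Gamma_\theta\le p$. $\square$

## B Proof of Theorem 1

We proceed in three steps:

- Bound the influence of distant spins.
- Deduce summable second and third cumulants.
- Transfer the decay to the inverse Hessian.

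**Lemma 4.** *Fix $b<\beta_c$. If $\|\theta\|_\infty\le b$, then for every $U\subset V$,*

$$|\mathbb E[x_e\mid x_U]-\mu_e|\le Ce^{-c\,d(e,U)}.$$

*Proof.* This is Newman's domination argument [17], combined with (F2). Let $\nu$ be the random-cluster measure on $G$ with edge weights $1-e^{-2|\theta_f|}$ and with $U$ wired. Given $x_U=\xi$, the bond law in the Edwards–Sokal coupling is $\nu^\xi=\nu(\cdot\mid D_\xi)$. Here $D_\xi$ is the event that some configuration agreeing with $\xi$ has $\theta_fx_f>0$ on every open edge.

The event $D_\xi$ is decreasing. By FKG, given any revealed edges, the next edge is no more likely to be open under $\nu^\xi$ than under $\nu$ with the same or larger revealed states.

Sample $\omega\sim\nu$, $\omega^\xi\sim\nu^\xi$ and $\omega^{\xi'}\sim\nu^{\xi'}$ one edge at a time, using common uniform variables. Always reveal an edge touching the current $\omega$-cluster of $U$, and stop when none remains. All edges leaving this cluster are then closed in all three configurations. The spins outside it have the same free Ising law under $\xi$ and $\xi'$.

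The two conditional means of $x_e$ therefore differ by at most $2\nu(e\leftrightarrow U)$. Comparison with a wired ball and (F2) bound this probability. $\square$

*Proof of Theorem 1.* Apply Lemma 4 with $b=(\beta+\beta_c)/2$. It gives the decay of $\Gamma$ directly. Among three edges of diameter $r$, one is at distance at least $r/2$ from both others. Conditioning on those two bounds the third cumulant by $Ce^{-cr}$. Hence

$$\max_e\sum_{f,g}|\partial_e\partial_f\partial_gA(\theta')|\le C\qquad\text{for }\|\theta'\|_\infty\le b. \tag{3}$$

Taylor's theorem now bounds $R$.

For the inverse we use the standard conjugation argument [6]; see also [12]. Fix $e$ and let $M=\operatorname{diag}(e^{s\,d(e,f)})_f$. The entries of $M\Gamma M^{-1}-\Gamma$ are bounded by $|\Gamma_{fg}|(e^{s\,d(f,g)}-1)$. For a small constant $s$, their row and column sums are at most $\sigma/2$. By Lemma 1, $\|M\Gamma^{-1}M^{-1}\|_{\rm op}\le2/\sigma$. Its $(f,e)$ entry gives the claim. $\square$

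## C Proof of Lemma 2

*Proof.* We first treat one edge and then sum over edges.

**One edge.** The function $\log P_\theta(x_{W_e}=z)$ equals $\sum_{f\text{ meeting }B_e}\theta_fz_f$ plus a function of $z_{W_e\setminus B_e}$. Admissibility therefore gives

$$\sum_zw_e(z)\log P_\theta(z)=\sum_zw_e(z)\log P_\theta(z_{B_e}\mid z_{W_e\setminus B_e})=\theta_e .$$

From $H(N)=\int_0^1(1-t^N)/(1-t)\,dt$ we obtain

$$\mathbb EH(\operatorname{Bin}(N,\pi))=H(N)-\sum_{k\le N}\frac{(1-\pi)^k}{k}=H(N)+\log\pi+O\Big(\frac{(1-\pi)^N}{\pi}\Big).$$

Let $\mathcal F_e$ be generated by the spins outside $B_e$ in all samples. Given $\mathcal F_e$, the count $N_e(z)$ is binomial. Its number of trials is the count of the boundary pattern $z_{W_e\setminus B_e}$, so the terms $H(N)$ cancel by admissibility. Each boundary count is itself binomial with success probability at least $c$. Thus

$$\|\mathbb E[T_e\mid\mathcal F_e]-\theta_e\|_{L^q}\le Ce^{-cn}. \tag{4}$$

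This proves the bias bound. Admissibility also gives $\mathbb E[\psi_e\mid x_{V\setminus B_e}]=0$.

Outside an event of probability $Ce^{-cn}$, every count $N_e(z)$ is at least half its mean. Expand $H(N)=\log N+\text{const}+O(1/N)$ about that mean, and use $H\le1+\log n$ on the exceptional event. This yields

$$\|T_e-\theta_e-\bar\psi_e\|_{L^q}\le C/n,\qquad \|T_e-\theta_e\|_{L^q}\le C/\sqrt n .$$

**Summation.** Colour the edges with boundedly many colours so that the sets $W_e$ within each colour are disjoint. Fix a colour and condition on all spins outside its blocks $B_e$. The variables attached to its edges become independent.

Let $X_e$ be either of the two errors above. The conditional Marcinkiewicz–Zygmund inequality, Minkowski's inequality and (4) give

$$\Big\|\sum_{e\text{ in the colour}} a_eX_e\Big\|_{L^q}\le C\|a\|_2\max_e\|X_e\|_{L^q}+C\|a\|_1e^{-cn}.$$

The last term is at most $\|a\|_2/n$ when $n\ge C\log p$. Sum over the colours. $\square$

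## D Proof of Theorem 2

*Proof.* There are two steps:

- Approximate the efficient influence function using admissible weights.
- Show that a rough pilot estimate suffices to choose those weights.

**Choice of weights.** Fix $\theta'$ with $\|\theta'\|_\infty\le\beta$. In this step all quantities are computed at $\theta'$. Put

$$h_e=\sum_f(\Gamma^{-1})_{ef}(x_f-\mu_f).$$

Then $\mathbb Eh_ex_f=1\{e=f\}$ and $\mathbb Eh_eh_f=(\Gamma^{-1})_{ef}$. Theorem 1 gives $|h_e|\le C$.

Let $B_e$ contain the vertices within distance $2L$ of $e$, and define

$$h_e^L=\sum_{d(e,f)\le L}(\Gamma^{-1})_{ef}\big(x_f-\mathbb E[x_f\mid x_{V\setminus B_e}]\big).$$

Theorem 1 and Lemma 4 give $\|h^L_e-h_e\|_\infty\le Ce^{-cL}$, with constants independent of $L$. Hence $r_{ef}=\mathbb Eh_e^Lx_f-1\{e=f\}$ is $O(e^{-cL})$.

For each $f$ meeting $B_e$, choose an endpoint $u(f)\in B_e$, and put

$$\tilde h_e=h_e^L-\sum_{f\text{ meeting }B_e}r_{ef}\,k_{f,u(f)} .$$

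This function depends only on $x_{W_e}$, and $\|\tilde h_e-h_e\|_\infty\le CL^De^{-cL}$. By (2), the weights $w_e(z)=P_{\theta'}(z)\tilde h_e(z)$ are admissible.

**Use of a pilot.** Suppose that the true parameter satisfies $\|\theta-\theta'\|_\infty\le\tau$. The derivatives of $P_\theta(x_W=z)$ are its covariances with the $x_f$. By Lemma 4, this probability changes by at most $C|W|\tau$ between $\theta$ and $\theta'$.

Let $\Sigma=\operatorname{Cov}_\theta\psi$. If $W_e$ and $W_f$ are disjoint, then $\Sigma_{ef}=0$. Otherwise,

$$\Sigma_{ef}=(\Gamma_{\theta'}^{-1})_{ef}+O(L^De^{-cL})+O_L(\tau).$$

By (3) and Lemma 1, $\|\Gamma_{\theta'}^{-1}-\Gamma_\theta^{-1}\|_{\rm op}\le C\tau$. Summing rows and using the decay of the inverse gives

$$\|\Sigma-\Gamma_\theta^{-1}\|_{\rm op}\le CL^{2D}e^{-cL}+C_L\tau .$$

Theorem 1 also gives $\Gamma_\theta^{-1}\succeq cI$. For any $\epsilon'>0$, we can therefore choose $L$ and then $\tau$ so that $\Sigma\preceq(1+\epsilon')\Gamma_\theta^{-1}$.

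Obtain $\theta'$ by nodewise logistic regression on a fraction $\epsilon'$ of the data, clipped to $[-\beta,\beta]$. Compute $T$ from the remaining $n'$ samples. When the pilot is $\tau$-accurate, Lemma 2 bounds the conditional root mean squared error of $a\cdot T$ by

$$\big((1+\epsilon')a^\top\Gamma_\theta^{-1}a/n'\big)^{1/2}+C_L\|a\|_2/n'.$$

For every other pilot the weights are still admissible, so the conditional risk is at most $C_L\|a\|_2^2/n'$. Proposition 1(a) makes the probability of this case smaller than any prescribed constant when $n\ge C\log p$. Taking $\epsilon'$ small and $C$ large finishes the proof. $\square$

## E Proof of Lemma 3

*Proof.* By (F1), it suffices to treat the constant coupling $b$.

**Dimension at least three.** Take two slabs from (F3), with $N$ of order $\sqrt K$. Place their facing sides at heights 0 and 3 in the first coordinate. Choose $K$ points $(0,\xi_j)$ of the lower face whose last coordinates are even and less than $N$.

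Let $\mathbf e$ be the last coordinate vector. Attach $u_j=(1,\xi_j)$ to the lower slab and $v_j=(2,\xi_j+\mathbf e)$ to the upper slab, each by one edge. These sites are opposite corners of disjoint unit squares. Facts (F1) and (F3) give the correlation bound.

**Dimension two.** We interlace two trees of rectangles whose thickness grows linearly with their level.

A *bar* is a lattice rectangle of length $\ell$ and thickness $3w$. Its *core* is obtained by trimming $w$ from all four sides. Under the free random-cluster measure on the bar,

$$\mathbb P(\text{the core has no lengthwise open crossing})\le C\ell e^{-cw}. \tag{5}$$

Indeed, a blocking dual path starts at one of at most $\ell$ dual sites along the core. It crosses a dual ball of radius $w-1$ contained in the bar. The dual coupling is below $\beta_c$, so (F2) applies.

Let $w_i=Wi$ for a large integer $W$. Set $s_0=3$ and $s_i=2s_{i-1}+9w_i$, so that $s_i\le21W2^i$. We construct a *pattern of order $i$*, with $4^i$ squares in $[1,s_i-1]\times[0,s_i]$ and with

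$$S\subset[-3w_{i+1},s_i-1]\times[0,s_i],\qquad S'\subset[1,s_i+3w_{i+1}]\times[0,s_i].$$

The parts of these two regions outside $[0,s_i]^2$ are its *margins*.

At order 0, take the paths $S=[-3w_1,1]\times\{1\}$ and $S'=[2,3+3w_1]\times\{2\}$. The square has $u=(1,1)$ and $v=(2,2)$.

At order $i\ge1$, start with three main bars:

$$\begin{aligned}
&[-3w_{i+1},s_i-1]\times[0,3w_i]&&\text{in }S,\\
&[1,s_i+3w_{i+1}]\times[s_{i-1}+3w_i,s_{i-1}+6w_i]&&\text{in }S',\\
&[-3w_{i+1},s_i-1]\times[s_i-3w_i,s_i]&&\text{in }S.
\end{aligned}$$

They leave two gaps of height $s_{i-1}$. In each gap, place two patterns of order $i-1$ in the columns

$$[w_i+1,\ w_i+1+s_{i-1}]\quad\text{and}\quad[w_i+2+s_{i-1},\ w_i+2+2s_{i-1}].$$

Rotate each by a quarter turn so that its $S$-margin lies in the adjacent $S$-bar and its $S'$-margin lies in the $S'$-bar. The containments show inductively that $S$ and $S'$ are disjoint and that property 1 holds.

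The core of each main bar of a subpattern passes completely across the core of its parent bar. The same is true of the paths of order 0. Their lengthwise crossings must therefore meet.

By (5), for large $W$ a bar of order $i$ fails to be crossed with probability at most $CW2^ie^{-cWi}\le4^{-i}$. A path of order 0 is entirely open with probability at least a constant $c_W$.

In a pattern of order $k\ge1$, keep the $2\cdot4^{k-1}$ squares in the lower gap. The chains of bars from their sites $u_j$ all end in the same main bar. By FKG and comparison of boundary conditions, any two of these sites are connected in $S$ with probability at least

$$\Big(c_W\prod_{i\ge1}(1-4^{-i})\Big)^2>0.$$

The connection probability equals their spin correlation. The same argument applies to $S'$. The pattern has $O(4^k)$ edges, so we take the least $k$ that supplies $K$ squares. $\square$

## F Proof of Theorem 3

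*Proof.* There are three steps:

- Construct alternatives that leave the law on $S\cup S'$ unchanged.
- Bound the Cramér–Rao variance at each of them.
- Show that their mixture is hard to distinguish from the null.

**Construction.** Apply Lemma 3 with $b=\beta$ and $K=\lfloor cp\rfloor$. Let $G$ consist of $S$, $S'$ and all edges of the squares. Give $S$ and $S'$ coupling $\beta$. Put $t=\tanh\beta$ and $\alpha^2=c_0/(n\sqrt K)$, where $c_0$ is a small constant.

For $s\in\{\pm1\}^K$, specify the hyperbolic tangents of the remaining couplings as follows.

| | $u_jz_j$ | $z_jv_j$ | $u_jz'_j$ | $z'_jv_j$ |
|---|---|---|---|---|
| $\theta^0$ | $t$ | $0$ | $0$ | $0$ |
| $\theta^s$ | $t$ | $-\alpha^2/t$ | $s_j\alpha$ | $s_j\alpha$ |

Let $\Theta_0$ be this family. Summing out the middle spin of a path with tangents $t_1,t_2$ produces the factor $1+t_1t_2y_j$. Square $j$ therefore contributes $e^{J_jy_j}$, up to a constant, where $J_j$ is the sum of $\operatorname{artanh}(t_1t_2)$ over its two paths.

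Every member of $\Theta_0$ has $J_j=0$. They all induce the same product law on $S\cup S'$.

**Cramér–Rao variance.** Let $\bar y=K^{-1}\sum_jy_j$ and $\bar g_j=K^{-1}\sum_ig_{ij}\in[m,1]$. When $J=0$, spin-flip symmetry gives $\mathbb E\bar y=0$ for all couplings within $S$ and $S'$. On $\Theta_0$ the chain rule thus gives

$$\gamma(\theta):=\nabla_\theta\mathbb E_\theta\bar y=\sum_j\bar g_j\nabla J_j(\theta).$$

Since $\gamma(\theta)=\operatorname{Cov}_\theta(\phi,\bar y)$, we have

$$\gamma(\theta)^\top\Gamma_\theta^{-1}\gamma(\theta)\le\operatorname{Var}_\theta\bar y\le1.$$

Take $a=\gamma(\theta^0)$. It equals $t\bar g_j$ on the edge $z_jv_j$ and vanishes elsewhere. Each $J_j$ is a smooth function of its own four couplings, so $\|\gamma(\theta^s)-a\|_2^2\le CK\alpha^2$. Lemma 1 now gives

$$a^\top\Gamma_\theta^{-1}a\le2+CK\alpha^2\le C(1+\sqrt p/n)\qquad(\theta\in\Theta_0).$$

**Testing bound.** Condition on the spins of $S\cup S'$. For one sample, the likelihood ratio of $\theta^s$ to $\theta^0$ at square $j$ is

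$$\ell_{s_j}=\frac{1-(\alpha^2/t)x_{z_j}x_{v_j}}{1-\alpha^2y_j}\left(1+\frac{s_j\alpha\,x_{z'_j}(x_{u_j}+x_{v_j})}{1+\alpha^2y_j}\right).$$

Under $\theta^0$ the two factors are conditionally independent. The first has mean 1 and second moment $1+O(\alpha^4)$. In the second, $x_{z'_j}$ is uniform. Hence

$$\mathbb E_0[\ell_{s_j}\ell_{s'_j}\mid x_{S\cup S'}]\le e^{C\alpha^4}(1+s_js'_j\rho),$$

where $\rho\in[0,4\alpha^2]$ depends only on $y_j$.

Let $\bar P$ be the uniform mixture of the laws $P_{\theta^s}^{\otimes n}$. Multiplying over samples and squares, and averaging over independent $s,s'$, gives

$$1+\chi^2(\bar P\,\|\,P_{\theta^0}^{\otimes n})\le\big(e^{Cn\alpha^4}\cosh(4n\alpha^2)\big)^K\le e^{Cc_0^2}.$$

For small $c_0$, the total variation distance is at most $1/2$.

Finally, $a\cdot\theta^0=0$, while every $a\cdot\theta^s$ equals the same number $-\Lambda$, with $\Lambda\ge mK\alpha^2$. Thresholding an estimate at $-\Lambda/2$ gives a test whose two error probabilities sum to at least $1/2$. Its maximum risk is therefore at least $\Lambda^2/16\ge cp/n^2$. $\square$

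## G Proof of Theorem 4

*Proof.* The steps are:

- Find a pilot whose law is close to the truth.
- Estimate the terms of an exponential series by products of independent estimators, as in [15].
- Repeat the correction to reduce the variance.

We may assume $p\le n^{1-\zeta}$, where $\zeta=\eta/(1+\eta)$, and let $n\to\infty$. All bounds are uniform in $G$ and $\theta$. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$. Put $r=n^{-\zeta/4}$. We use boundedly many auxiliary batches, each of size $n_0=\lfloor n/\log n\rfloor$.

**Pilot.** Let $\tilde\theta$ be the single-site estimator on one batch. Output zero if $\|\tilde\theta\|_\infty>\beta+1$. Write

$$\delta=\theta-\tilde\theta,\qquad Q=P_{\tilde\theta},\qquad \mu=\mu(\theta),\qquad\tilde\mu=\mu(\tilde\theta),\qquad\tilde\Gamma=\Gamma_{\tilde\theta},$$

and put $f_0(x)=\delta\cdot(\phi(x)-\mu)$. For each fixed $x$, Lemma 2 gives $\|f_0(x)\|_{L^q}\le C_q\sqrt{p/n_0}$. Thus $\mathbb P(|f_0(x)|>r)$ is negligible.

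We also need an exponential moment. Let $\mathcal G$ be the event that

$$\|\delta\|_\infty\le1,\qquad \sum_e\big(|\mathbb E[\delta_e\mid\mathcal F_e]|+\mathbb E[\delta_e^2\mid\mathcal F_e]\big)\le1.$$

By Lemma 2 and (4), its complement has negligible probability. For bounded $\lambda$ and all real $z$,

$$e^{\lambda z}1\{|z|\le1\}\le1+\lambda z+Cz^2.$$

Apply this conditionally within each colour of Appendix C, and then use Hölder's inequality across colours. We obtain $\mathbb E[e^{6|f_0(x)|};\mathcal G]\le C$.

By Cauchy–Schwarz, Fubini and Markov, $\mathbb E_\theta[e^{3|f_0|};|f_0|>r]$ is negligible outside a set of pilots of negligible probability. Fix a pilot in $\mathcal G$ outside that set.

Put $f=\delta\cdot(\phi-\tilde\mu)=f_0-\mathbb E_Qf_0$. Since $dQ/dP_\theta\propto e^{-f_0}$,

$$\mathbb E_Q[e^{2|f|};|f|>3r]\ \text{is negligible},\qquad \|dP_\theta/dQ-1\|_{L^2(Q)}\le Cr. \tag{6}$$

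By Lemma 1, a centred linear function of $\phi$ is bounded by $C\sqrt p$ times its standard deviation, under either law. The density ratio is $1+O(r)$ off a set that is negligible under both laws. Hence

$$(1-Cr)\Gamma_\theta\preceq\tilde\Gamma\preceq(1+Cr)\Gamma_\theta. \tag{7}$$

**Correction.** Expanding $\mathbb E_Q[(\mu-\phi)e^f]=0$ gives

$$\tilde\Gamma\delta=\mu-\tilde\mu+\sum_{k\ge2}\frac{\mathbb E_Q[(\mu-\phi)f^k]}{k!}. \tag{8}$$

Say that an estimator $\hat\delta$ based on fresh data has *quality $(v,b)$* if, given the pilot,

$$\operatorname{Cov}\hat\delta\preceq (C/n_0)I,\qquad \operatorname{Cov}\hat\delta\preceq v\tilde\Gamma^{-1},\qquad\|\mathbb E\hat\delta-\delta\|_2\le b .$$

The single-site estimator $T-\tilde\theta$ has $v=Cp/n_0$ and negligible $b$.

Take $M$ independent estimators $\hat\delta_i$ of quality $(v,b)$, where $b\le n^{-2}$. Put $\hat f_i=\hat\delta_i\cdot(\phi-\tilde\mu)$. Let $\hat\mu$ be the mean of $\phi$ over $n'$ further samples, and define

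$$\hat\delta^+=\tilde\Gamma^{-1}\Big(\hat\mu-\tilde\mu+\sum_{k=2}^M\frac{\mathbb E_Q[(\hat\mu-\phi)\hat f_1\cdots\hat f_k]}{k!}\Big).$$

We have $\|\mathbb E\hat f_i-f\|_\infty\le2\sqrt p\,b$. By independence, (6) and (8), the bias of $\hat\delta^+$ is at most

$$b^+=Cp(b+r^{M+1}). \tag{9}$$

For its variance, normalize $a^\top\tilde\Gamma^{-1}a=1$. Put $w=a^\top\tilde\Gamma^{-1}(\mu-\phi)$ and $\omega=a^\top\tilde\Gamma^{-1}(\hat\mu-\mu)$. By (6), (7) and Lemma 1,

$$\mathbb E_Qw^2\le C,\qquad |w|\le C\sqrt p,\qquad \mathbb E\omega^2\le(1+Cr)/n'.$$

Up to an additive constant, $a\cdot\hat\delta^+$ equals

$$\omega\Big(1+\sum_{k=2}^M\frac{\mathbb E_Q[\hat f_1\cdots\hat f_k]}{k!}\Big)+\sum_{k=2}^M\frac{\mathbb E_Q[w\hat f_1\cdots\hat f_k]}{k!}.$$

The two terms are uncorrelated. The first covariance condition gives the pointwise bound $\mathbb E\hat f_i(x)^2\le C(f(x)^2+r^2)$. So the first term has variance at most $(1+Cr)/n'$.

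The second covariance condition gives $\operatorname{Var}(\mathbb E_Q[U\hat f_i])\le v\,\mathbb E_QU^2$ for every fixed function $U$. By Efron–Stein and (6),

$$\operatorname{Var}\big(\mathbb E_Q[w\hat f_1\cdots\hat f_k]\big)\le Cv\,\mathbb E_Q[w^2(f^2+r^2)^{k-1}]\le Cvr^2.$$

Therefore $\operatorname{Cov}\hat\delta^+\preceq v^+\tilde\Gamma^{-1}$, where

$$v^+=(1+Cr)/n'+Cr^2v. \tag{10}$$

**Iteration.** Let $\Pi$ project onto the eigenvectors of $\tilde\Gamma$ with eigenvalue at least $n_0v^+$. With a fresh single-site estimator $T$, the combination

$$\Pi\hat\delta^++(I-\Pi)(T-\tilde\theta)$$

has covariance at most $v^+\Pi\tilde\Gamma^{-1}+(C/n_0)(I-\Pi)$. It therefore has quality $(Cv^+,2b^+)$.

Perform $\lceil2/\zeta\rceil$ such rounds with $n'=n_0$. By (10), they reduce $v$ to $C/n_0$. Perform one last correction using all $n'=(1-o(1))n$ remaining samples. This gives $v^+=(1+o(1))/n$. By (9), a sufficiently large fixed $M$ keeps every bias below $n^{-2}$.

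Output $\tilde\theta+\hat\delta^+$. By (7) and $\Gamma_\theta^{-1}\succeq I/p$, its conditional risk is at most $(1+o(1))a^\top\Gamma_\theta^{-1}a/n$ for every $a$. The output is always bounded by a fixed power of $n$, so the excluded pilots contribute negligibly. $\square$

## H Proof of Corollary 1

*Proof.* For the upper bounds, estimate the two classes separately. Their risks add, apart from twice the product of the biases. Each bias is at most $C\sqrt p\,e^{-cn}\|a\|_2$ in Theorem 2 and $Cn^{-2}\|a\|_2$ in Theorem 4. The cross term is absorbed into $\epsilon$.

For the lower bound, fix class 0 at $\theta^0$ from Appendix F. Its sample carries no information about class 1, and it adds at most $1/n$ to the benchmark. $\square$

## I Proof of Proposition 1

*Proof.* Suppose a convex loss is $\sigma'$-strongly convex on the Euclidean unit ball about $\theta^*$, and its gradient $\xi$ at $\theta^*$ has $\|\xi\|_2<\sigma'/2$. Its minimizer then lies within $\|\xi\|_2/\sigma'$ of $\theta^*$.

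**(a)** Each regression has at most $2D$ coefficients. Except with probability $Ce^{-cn}$, every pattern of neighbouring spins occurs at least $cn$ times, which gives strong convexity. The gradient at the truth is an average of bounded centred vectors. Apply Hoeffding's inequality and a union bound over sites.

**(b)** We use the quadratic case of [20, Theorem 1]. Suppose a strictly convex loss has an inverse Hessian at $\theta^*$ with absolute row sums at most $\kappa$. Suppose also that $\|R(\Delta)\|_\infty\le B\|\Delta\|_\infty^2$ for $\|\Delta\|_\infty\le\gamma$. If its gradient $\xi$ at $\theta^*$ satisfies

$$\|\xi\|_\infty\le\min\{\gamma/(2\kappa),\,1/(4\kappa^2B)\},$$

then its minimizer is within $2\kappa\|\xi\|_\infty$ of $\theta^*$ in $\ell_\infty$.

Our Theorem 1 supplies constant $\kappa,B,\gamma$. The penalized estimator minimizes $\mathcal L_n(\theta)+z\cdot\theta$ for some $\|z\|_\infty\le\lambda$. This loss has the same Hessian and remainder as $\mathcal L_n$. Hoeffding's inequality bounds its gradient by $C\sqrt{\log p/n}+\lambda$.

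**(c)** Use Lemma 1, $\mathbb E\|\hat\mu-\mu\|_2^2\le p/n$ and Markov's inequality. $\square$

## J Proof of Theorem 5

*Proof.* There are four steps:

- Join two ordered regions by two edges and many weak paths.
- Show that sampling noise biases the estimated path strengths downward.
- Show that shrinkage cannot undo this bias.
- Contradict (1) on one of the two edges.

**Construction.** Fix $b_0\in(\beta_c,\beta)$ and apply Lemma 3 with $K+2$ squares. Label two of them $+$ and $-$. In these two, attach $z_\pm$ to $S$ through $u_\pm$, and rename the new site $u_\pm$. Then $e_\pm=u_\pm v_\pm$ are lattice edges. By (F1), the bound $g_{ij}\ge m$ persists with a smaller $m$.

Let $G$ consist of $S$, $S'$, the edges $e_\pm$ and the paths $u_jz_jv_j$ for $1\le j\le K$.

We will choose a large constant $M$, followed by small constants $h_0$ and $c_2\le1$. Set

$$K=\lfloor\min\{h_0n,cp\}\rfloor,\qquad h=K/n,\qquad\varepsilon=c_2h,\qquad \alpha=M/\sqrt n.$$

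Constants $C$ in the estimates below may depend on $M$, but not on $h_0$ or $c_2$.

With uniform coupling $b$ on $S\cup S'$, the function

$$F(b)=g_{+-}+K^{-1}\sum_j(g_{+j}+g_{-j})$$

is nondecreasing and lies in $[0,3]$. By pigeonholing, it increases by at most $C\varepsilon$ across some interval $[b-\varepsilon,b+\varepsilon]\subset[b_0,\beta]$.

Define $\theta^*$ to equal this $b$ on $S\cup S'$ and $\frac12\operatorname{artanh}(2\alpha)$ on every path edge. On the last two edges, set

$$\tanh\theta^*_+=t^*:=\tfrac14\min\{m,\tanh\beta\},\qquad\theta_-^*=-2\varepsilon .$$

Stars denote values at $\theta^*$. If $\|\theta-\theta^*\|_\infty\le\varepsilon$, then (F1) gives

$$|g_{+-}-g^*_{+-}|+K^{-1}\sum_j\big(|g_{+j}-g^*_{+j}|+|g_{-j}-g^*_{-j}|\big)\le C\varepsilon. \tag{11}$$

For such $\theta$, write

$$\mathbb E_\theta[x_{z_j}\mid\text{other spins}]=A_{j1}x_{u_j}+A_{j2}x_{v_j}.$$

If the path couplings are $\theta_{j1},\theta_{j2}$, then $A_{j1}\pm A_{j2}=\tanh(\theta_{j1}\pm\theta_{j2})$. Thus $A_{jk}$ has the sign of $\theta_{jk}$, and $A_j^*=(\alpha,\alpha)$. The two edge means on the path are $Q(q_j)A_j$, where

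$$q_j=\mathbb E_\theta y_j,\qquad Q(q)=\begin{pmatrix}1&q\\q&1\end{pmatrix}.$$

Summing out $z_j$ gives an interaction $J_jy_j$, with

$$J_j=\frac14\log\frac{1-(A_{j1}-A_{j2})^2}{1-(A_{j1}+A_{j2})^2}=A_{j1}A_{j2}+O(|A_j|^4),\qquad J_j^*\ge\alpha^2. \tag{12}$$

Let $t=\tanh\theta_+$. Under the product law on $S\cup S'$, odd products of the $y$'s have mean zero. Tilting that law by $1+ty_+$ therefore gives $y_j$ mean $tg_{+j}$, and gives $y_-,y_j$ covariance

$$\chi_j=g_{-j}-t^2g_{+-}g_{+j}\in[m/2,1].$$

The remaining tilt is $\exp(\theta_-y_-+\sum_jJ_jy_j)$. Whenever $\sum_j|J_j|\le Ch$, Taylor expansion in this tilt yields

$$q_j=tg_{+j}+O(h),\qquad \mu_-(\theta)=tg_{+-}+\sum_j\chi_jJ_j+O(\varepsilon+h^2). \tag{13}$$

This applies at $\theta^*$. For small $h_0$ it gives $t^*m/2\le q_j^*\le1/2$.

**Sampling bias.** Let $\hat\mu_j\in\mathbb R^2$ contain the empirical edge means on path $j$, and put $\omega_j=Q(q_j^*)^{-1}\hat\mu_j$. This is an average of bounded vectors with mean $(\alpha,\alpha)$ and second moment matrix $Q(q_j^*)^{-1}$. Consequently

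$$\mathbb E\,\omega_{j1}\omega_{j2}=\alpha^2-\frac1n\Big(\frac{q_j^*}{1-q_j^{*2}}+\alpha^2\Big)\le\alpha^2-\frac{t^*m}{2n}.$$

Let $U_j=\sqrt n(\omega_j-(\alpha,\alpha))$. Its fourth moment is bounded by an absolute constant. Call $j$ *bad* if $|U_j|>M/4$. Then $\mathbb E[n|\omega_j|^2;\,j\text{ bad}]$ is at most an absolute constant times $M^{-2}$.

Different path spins are independent given the spins of $S\cup S'$, and their conditional means are $O(\alpha)$. For $j\ne k$, the cross-covariances of $U_j,U_k$ are therefore $O(\alpha^2)$. Their joint third and fourth cumulants are $O(n^{-1/2})$. Expanding

$$n\omega_{j1}\omega_{j2}=M^2+M(U_{j1}+U_{j2})+U_{j1}U_{j2}$$

gives

$$\operatorname{Var}\Big(\sum_j\chi_j^*\omega_{j1}\omega_{j2}\Big)\le Ch^2(K^{-1}+n^{-1/2}).$$

Put $c_1=t^*m^2/16$. For large $n$ and $K$, Markov's and Chebyshev's inequalities show that, with probability at least $0.9$,

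$$\begin{gathered}
\sum_j|\omega_j|^4\le \frac{CK}{n^2},\qquad \sum_{j\text{ bad}}|\omega_j|^2\le\frac{C_0h}{M^2},\\
\sum_j\chi_j^*(\omega_{j1}\omega_{j2}-\alpha^2)\le-3c_1h,\qquad \hat\mu_-\ge\mu_-^*-\frac{10}{\sqrt n}.
\end{gathered}\tag{14}$$

Here $C_0$ is absolute. We work on this event, which does not depend on $\theta$.

**Effect of shrinkage.** Suppose that $\theta$ is a shrinkage point with $\|\theta-\theta^*\|_\infty\le\varepsilon$. Then

$$A_{jk}\,(Q(q_j)A_j-\hat\mu_j)_k\le0\qquad(k=1,2). \tag{15}$$

Finite energy gives $|q_j|\le1-c$. Summing (15) over $k$ therefore gives $|A_j|\le C|\omega_j|$. By (12) and (14), $\sum_j|J_j|\le Ch$, so (13) applies at $\theta$. It follows that $|q_j|\le1/2$, and hence $|A_j|\le3|\omega_j|$. With (11), it also follows that

$$K^{-1}\sum_j\big(|q_j-q_j^*|+|\chi_j-\chi_j^*|\big)\le Ch. \tag{16}$$

We claim that, for an absolute constant $C_1$,

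$$A_{j1}A_{j2}\le\omega_{j1}\omega_{j2}+C_1|\omega_j|^2\big(|q_j-q_j^*|+1\{j\text{ bad}\}\big). \tag{17}$$

This is immediate if $j$ is bad or $|q_j-q_j^*|$ exceeds a small absolute constant. Otherwise, put $\tilde\omega=Q(q_j)^{-1}\hat\mu_j$. It differs from $\omega_j$ by at most $2|q_j-q_j^*||\omega_j|$. Its entries are thus positive, with ratio in $[1/2,2]$. It suffices to prove $A_{j1}A_{j2}\le\tilde\omega_1\tilde\omega_2$.

We may assume $A_{j1}A_{j2}>0$. The vector $\ell=(1/\tilde\omega_1,1/\tilde\omega_2)$ has $Q(q_j)^{-1}\ell\ge0$ entrywise. By (15), $\ell\cdot(\tilde\omega-A_j)$ is nonnegative if both entries of $A_j$ are positive, and nonpositive if both are negative. The negative case is impossible. In the positive case,

$$A_{j1}/\tilde\omega_1+A_{j2}/\tilde\omega_2\le2,$$

and the arithmetic–geometric mean inequality proves the claim.

**Contradiction.** Combine (12), (14), (16) and (17). Cauchy–Schwarz bounds the terms involving $q_j-q_j^*$ and $\chi_j-\chi_j^*$ by $Ch^{3/2}$. Hence

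$$\sum_j(\chi_jJ_j-\chi_j^*J_j^*)\le-3c_1h+\frac{C_0C_1h}{M^2}+Ch^{3/2}+\frac{Ch}{n}\le-c_1h,$$

on choosing $M$ large, then $h_0$ small, and then $n$ large. By (11) and (13),

$$\mu_-(\theta)-\mu_-^*\le C\varepsilon-c_1h+Ch^2\le-c_1h/2$$

for small $c_2$ and $h_0$.

With large enough constants in the hypotheses on $n$ and $p$, we have $c_1h/2>10/\sqrt n$. Then (14) gives $\partial_-\mathcal L_n(\theta)=\mu_-(\theta)-\hat\mu_-<0$. But $\theta_-\le-\varepsilon<0$, which contradicts (1).

Every shrinkage point is therefore at distance more than $\varepsilon\ge c\min\{1,p/n\}$ from $\theta^*$. $\square$
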